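# Small Multiplicative Weight Noise Makes Constant-Step Training of Sigmoid MLPs Diverge on Generic Data Unless the Weights Decay

Claude

*Autonomous unpublished manuscript*

**Abstract**—Simulations have indicated that a multilayer perceptron (MLP) trained with multiplicative weight noise diverges unless weight decay is added. We prove this for MLPs with one hidden layer of at least two logistic nodes and a linear output, trained on-line with Gaussian noise and a constant step size. For almost every finite data set, every sufficiently small step size, and every sufficiently small positive noise variance (depending on the step size), the norm of the weight vector tends to infinity with probability one, from every initial point. With positive probability the hidden weights grow like $\sqrt t$ and the hidden nodes become those of a best-fitting threshold network. Divergence occurs even when a finite perfect fit exists. For generic noise-free data generated by the MLP itself, with at least as many samples as weights, the training error eventually stays above a positive level that does not depend on the noise variance. Conversely, under an explicit bound on the step size, every positive weight decay constant keeps the mean norm bounded.

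## I. INTRODUCTION

Murray and Edwards [2] proposed to make an MLP fault tolerant by perturbing each weight, in proportion to its size, at every step of back-propagation. An [3] studied the effect of such noise on generalization, and Ho, Leung and Sum [4] studied the mean update. Sum, Leung and Ho [1] then asked how the algorithm behaves in the long run. In their experiments, which use a constant step size, the training error settles but the weights keep growing. A very small weight decay stops the growth. Their divergence claim rests on simulation, and their theorems concern positive weight decay. In [5], convergence is claimed when the decay constant exceeds a threshold that grows with the noise. For training without weight noise, see [6].

Known divergence theorems for gradient training have a different cause. In [7] and [8] the weights diverge because the infimum of the loss is approached only at infinity. This explanation is unavailable when the best fit is attained at finite weights. Noise-induced saturation of hidden nodes has been reported in [9], and a related binarization in [10]. For multiplicative weight noise, however, growth is puzzling, because larger weights bring proportionally larger noise. Indeed, constant-step training is often analyzed on the assumption that it has a stationary distribution [11].

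This paper determines whether weight decay is needed. Let $\mu$ be the constant step size, $S$ the variance of the Gaussian noise and $\alpha$ the decay constant. The network has one hidden layer of $m\ge2$ logistic nodes and a linear output. The data satisfy two conditions, stated in Section II, that hold for almost every data set. There are three contributions.

1) If $\alpha=0$, $0<\mu\le\mu_0$ and $0<S\le S_0/\log(1/\mu)$, then $\|w(t)\|\to\infty$ with probability one from every initial point (Theorem 1). The constants $\mu_0,S_0$ depend only on the data and $m$.

2) Under the same conditions, with positive probability the hidden weights are of exact order $\sqrt t$, while the time-averaged error is close to that of the best threshold network (Theorem 2). If the data are generated by a generic MLP of the same size, and there are at least as many samples as weights, the perfect fit is lost permanently with probability one (Theorem 3).

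3) If $\alpha>0$, $\mu\alpha\le1/2$ and $\mu m(1+S)\le1/4$, then $E\|w(t)\|$ is bounded and a stationary distribution exists (Theorem 4). No lower bound on $\alpha$ in terms of $S$ is needed.

To our knowledge, Theorem 1 is the first proof of the divergence reported in [1]. The main step is to construct a trap at infinity from a *globally optimal threshold network*. Optimality means that any change in the behavior of one of its nodes increases the error. We show that this forces an outward drift, without assuming that the mean update is a gradient. We also use two standard tools: averaging by a Poisson equation [12], and growth by repeated random multiplication, as in Kesten's theory [13]. The idea that a growing norm acts as a decreasing step size is familiar from normalized networks [14].

Section II gives the model. Section III constructs the trap, and Section IV proves divergence. Section V treats the training error and Section VI treats weight decay. Section VII discusses the mechanism and the limits of the results.

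## II. BACKGROUND

### A. Network Model

The data are $(x_k,y_k)\in\mathbb R^n\times\mathbb R$ for $1\le k\le N$, with $n\ge2$. The last coordinate of each $x_k$ equals one, so biases are included in the hidden weights. With $s(u)=1/(1+e^{-u})$, the output and the training error are
$$f(x,w)=\sum_{i=1}^m d_i\,s(a_i^Tx),\qquad L(w)=\frac1N\sum_{k=1}^N\big(y_k-f(x_k,w)\big)^2 .$$
Here $w=(d,a)$, $a=(a_1,\dots,a_m)$ and $m\ge2$.

We write $\otimes$ for the coordinatewise product, and $\varphi,\Phi$ for the standard normal density and distribution function. The letters $c,C$ denote positive constants that may change from line to line.

### B. Training Algorithm

At each step an index $k$ is drawn uniformly. Every weight is multiplied by its own factor $1+b$, where $b\sim\mathcal N(0,S)$ and $S=\sigma^2>0$. All draws are independent. Denote the perturbed weights by $\tilde a_i$ and $\tilde d_i=\xi_id_i$, and put $\Xi=\operatorname{diag}(\xi)$. With
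$$u_i=\tilde a_i^Tx_k,\qquad z_i=s(u_i),\qquad e=y_k-\tilde d^Tz,$$
the next weights are
$$d'=(1-\mu\alpha)d+\mu ez,\qquad a_i'=(1-\mu\alpha)a_i+J_ix_k,\qquad J_i=\mu e\,\tilde d_i\,s'(u_i).\tag{1}$$
This is the algorithm called MWN-WD in [1]. The case $\alpha=0$ is *pure MWN*.

Let $\nu_k(v)=\|v\otimes x_k\|$. Given $w$ and $k$, the variables $u_1,\dots,u_m,\xi_1,\dots,\xi_m$ are independent, and
$$u_i\sim\mathcal N\big(a_i^Tx_k,\;S\nu_k(a_i)^2\big).\tag{2}$$

### C. Threshold Networks and Assumptions

A *pattern* is a vector $(1\{v^Tx_k>0\})_{k\le N}$, where $v$ satisfies $v^Tx_k\ne0$ for all $k$. Let $\mathcal T$ be the set of linear combinations of at most $m$ patterns. It is the set of output vectors of threshold networks of width $m$, and it is a finite union of subspaces. We assume the following.

**(A1)** The inputs are distinct, and no input coordinate and no target is zero.

**(A2)** The vector $y=(y_k)$ has a unique nearest point $y^*$ in $\mathcal T$.

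Assumption (A2) can fail only if $y$ is equidistant from two distinct subspaces spanned by 0–1 vectors. Such $y$ lie in finitely many quadrics, so both assumptions hold for almost every data set.

Under (A1), $c\|v\|\le\nu_k(v)\le C\|v\|$. The patterns also span $\mathbb R^N$, as one sees by sorting the inputs along a generic direction. In particular, (A2) is automatic when $m\ge N$.

Write $y^*=\sum_{i=1}^r d_i^*z_i^*$ with patterns $z_i^*$ and $r$ minimal. Then $1\le r\le m$, the $z_i^*$ are linearly independent and orthogonal to $y-y^*$, and each $d_i^*\neq0$. We call nodes $i\le r$ *active*. Nodes $j>r$ are *spare*, and for them we put $d_j^*=0$ and $z_j^*=0$. Note that the zero vector is a pattern. If there is a spare node, then $y-y^*$ is orthogonal to every pattern. Hence
$$r<m\quad\Longrightarrow\quad y=y^*.\tag{3}$$

Put $\epsilon_{ik}=2z^*_{ik}-1$. Define $\kappa^*_{jk}=1$ for spare $j$, and
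$$\kappa^*_{ik}=\epsilon_{ik}\Big[d_i^*\Big(y_k-\sum_{j\ne i}d_j^*z^*_{jk}\Big)-\tfrac12(d_i^*)^2\Big]\qquad(i\le r).$$
For an active node, $2\kappa^*_{ik}$ is the change in the squared error on sample $k$ when $z^*_{ik}$ is flipped. Replacing $z_i^*$ by another pattern gives a point of $\mathcal T$ other than $y^*$. By (A2), there is therefore $\gamma_0>0$ such that, for every node $i$,
$$\sum_{k:\,z_k\ne z^*_{ik}}\kappa^*_{ik}\ge\gamma_0\qquad\text{for every pattern }z\ne z_i^*.\tag{4}$$
Individual terms of this sum may be negative.

In Sections III–V we assume (A1), (A2) and
$$\alpha=0,\qquad0<\mu\le\mu_0,\qquad 0<S\le\begin{cases}S_0&\text{if }r=m,\\ S_0/\log(1/\mu)&\text{if }r<m.\end{cases}\tag{5}$$
The constants $\mu_0<1/3$ and $S_0<1$ are chosen in the proofs and depend only on the data and $m$.

## III. THE ALGORITHM AT LARGE HIDDEN WEIGHTS

In Lemmas 1 and 2, the constants $c,C$ depend only on the data and $m$.

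### A. Drift of One Hidden Node

Fix a node and omit its index. For $v\in\mathbb R^n\setminus\{0\}$ define the margins
$$M_k(v)=\frac{\epsilon_kv^Tx_k}{\nu_k(v)},\qquad M(v)=\min_kM_k(v).$$
Thus $v$ realizes the pattern $z^*$ exactly when $M(v)>0$. For $\kappa\in\mathbb R^N$ put
$$F(v,\kappa)=\sum_k\kappa_k\epsilon_kx_k\frac{\varphi(M_k(v)/\sigma)}{\sigma\nu_k(v)},\qquad U(v)=\sum_k\kappa_k^*\,\Phi\big(-M_k(v)/\sigma\big).$$
The field $F$ will be the drift of the node, and $U$ will serve as a barrier.

**Lemma 1:** For every sufficiently small $\theta>0$ there is $\sigma_0>0$ such that the following hold whenever $\sigma\le\sigma_0$ and $\|\kappa-\kappa^*\|_\infty\le\theta$.

(i) $v^TF(v,\kappa)>0$ if $M(v)\ge\theta$.

(ii) $\nabla U(v)^TF(v,\kappa)<0$ if $\theta\le M(v)\le3\theta$.

(iii) $U(v)>\Phi(-2\theta/\sigma)$ if $M(v)=\theta$, and $U(v)<\Phi(-2\theta/\sigma)$ if $M(v)\ge3\theta$.

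**Proof:** By homogeneity we may take $\|v\|=1$. Define the unit vectors $\mathbf n_k(v)=\epsilon_k\,v\otimes x_k/\nu_k(v)$. For $b\sim\mathcal N(0,\sigma^2I)$, the perturbed vector $v+v\otimes b$ disagrees with $z^*$ on sample $k$ on the event
$$A_k=\{\mathbf n_k^Tb<-M_k\},\qquad P(A_k)=\Phi(-M_k/\sigma).$$
The perturbed vector almost surely defines a pattern. Hence (4) gives
$$\sum_k\kappa^*_k1_{A_k}\ge\gamma_0\,1_{\cup_kA_k}.\tag{6}$$
Taking expectations, $\gamma_0\Phi(-M/\sigma)\le U\le\|\kappa^*\|_1\Phi(-M/\sigma)$. This proves (iii).

Put $\phi_*=\varphi(M/\sigma)/\sigma$. Consider any sequence of pairs $(v,\sigma)$ with $M(v)\ge\theta$ and $\sigma\to0$. Along a subsequence,
$$v\to\bar v,\qquad \frac{\varphi(M_k/\sigma)}{\varphi(M/\sigma)}\to\pi_k\in[0,1],\qquad\max_k\pi_k=1.$$
If $\pi_k>0$, then $M_k(\bar v)=M(\bar v)$. Since $\Phi(-t)\sim\varphi(t)/t$, we also have $P(A_k)/\Phi(-M/\sigma)\to\pi_k$.

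Partition the samples into classes according to the value of $\mathbf n_k(\bar v)$. If $k$ and $l$ lie in different classes, then eventually $\|\mathbf n_k+\mathbf n_l\|\le2\rho$ for some $\rho\in(0,1)$. Consequently
$$P(A_k\cap A_l)\le\Phi\big(-M/(\rho\sigma)\big)=o\big(\Phi(-M/\sigma)\big).$$
Outside these intersections all flipped samples lie in one class, so (6) holds for each class $B$ separately. Taking expectations and limits gives
$$\sum_{k\in B}\kappa_k^*\pi_k\ge\gamma_0\max_{k\in B}\pi_k.\tag{7}$$
Therefore
$$\frac{v^TF(v,\kappa)}{\phi_*}=M(\bar v)\sum_k\kappa_k\pi_k+o(1)\ge\theta(\gamma_0-N\theta)+o(1),$$
provided that $\theta<\gamma_0/N$. As the sequence was arbitrary, (i) follows.

For (ii) we need a lower bound on $\|F\|/\phi_*$ that does not depend on $\theta$. For each coordinate set $I$ that supports a vector of positive margin, fix one such unit vector $h^I$. There are finitely many such sets. Hence there is $\gamma>0$, independent of $\theta$, with $\epsilon_k(h^I)^Tx_k/\nu_k(v)\ge\gamma$ for all $I$, $k$ and unit $v$. If $I$ is the support of $\bar v$, then
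$$\frac{\epsilon_k(h^I)^Tx_k}{\nu_k(\bar v)}=\sum_{l\in I}\frac{h^I_l}{\bar v_l}\,\mathbf n_{kl}(\bar v),$$
which is constant on each class. By (7), $\lim (h^I)^TF(v,\kappa^*)/\phi_*\ge\gamma\gamma_0$. Thus, for small $\sigma$,
$$\|F(v,\kappa^*)\|\ge\gamma\gamma_0\phi_*/2\qquad\text{whenever }M(v)\ge\theta.\tag{8}$$

Now let $\sigma\le\theta\le M\le3\theta$. We have $\nabla M_k=(\epsilon_kx_k-M_k\nabla\nu_k)/\nu_k$ and $M_k\varphi(M_k/\sigma)\le M\varphi(M/\sigma)$. It follows that
$$\|\nabla U+F(v,\kappa^*)\|\le C\theta\phi_*,\qquad\|F(v,\kappa)-F(v,\kappa^*)\|\le C\theta\phi_*,$$
with $C$ independent of $\theta$. Together with (8), this proves (ii) for small $\theta$. Q.E.D.

We now restore the node index and write $M_{ik},M_i,F_i,U_i$. Choose $v_i^\circ$ in the span of the inputs with $M_i(v_i^\circ)>0$. This is possible because projection onto that span preserves every $v^Tx_k$. Fix $\theta$ so small that Lemma 1 applies to every node and $M_i(v_i^\circ)\ge3\theta$. Put
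$$\mathcal V=\{v=(v_1,\dots,v_m):M_i(v_i)>\theta\text{ for all }i\}.$$

### B. The Output Weights

Freeze the hidden weights at $v\in\mathcal V$, and replace $z_i$ by $\hat z_i=1\{u_i>0\}$. The output weights then form the Markov chain
$$d'=d+\mu\hat e\hat z,\qquad\hat e=y_k-\hat z^T\Xi d.\tag{9}$$
Let $P_v$ be its transition operator. Put $p_{ik}=P(\hat z_i=1\mid k)$, $G=E\hat z\hat z^T$ and $q=e^{-\theta^2/(2S)}$. Then $0<p_{ik}<1$ and $|p_{ik}-z^*_{ik}|\le q$. Define
$$g_{ik}(v,d)=\epsilon_{ik}\Big[d_i\Big(y_k-\sum_{j\ne i}p_{jk}d_j\Big)-\frac{1+S}2d_i^2\Big],\qquad g_i=(g_{ik})_{k\le N}.$$

**Lemma 2:** There is $\lambda>0$, depending only on the data and $m$, such that the following hold for all $v\in\mathcal V$ if $\mu_0$ and $S_0$ are small enough.

(i) $G\succeq2\lambda\operatorname{diag}G$.

(ii) The chain (9) has a unique invariant law with finite second moment. If $E_v$ denotes expectation under this law, then $P_v^t\psi\to E_v\psi$ for every polynomial $\psi$ of degree at most two.

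(iii) $E_v(d_i-d_i^*)^2\le C(\mu+q)$ for active $i$.

(iv) For every $i$, the vector $E_vg_i$ is a positive multiple of a vector $\kappa$ with $\|\kappa-\kappa_i^*\|_\infty\le\theta$.

**Proof:** The active block of $G$ is within $Cq$ of the positive definite matrix $G^*=(z_i^{*T}z_j^*/N)_{i,j\le r}$. If $j$ is spare and $i\neq j$, the Cauchy–Schwarz inequality gives
$$G_{ij}=\frac1N\sum_kp_{ik}p_{jk}\le\sqrt{qG_{ii}G_{jj}}.$$
Normalizing the diagonal of $G$ to one now proves (i).

Run two copies of (9) with the same randomness. Their difference $h$ satisfies
$$E\|h'\|^2\le\|h\|^2-(4\lambda\mu-C\mu^2)\sum_iG_{ii}h_i^2.$$
For small $\mu_0$, the chain is thus a strict contraction in the quadratic Wasserstein distance. This proves (ii).

In the rest of the proof the chain is stationary. Put $\delta=d-d^*$ and $X=\sum_iG_{ii}E\delta_i^2$. Let $\rho=E[\hat z(y_k-\hat z^Td^*)]$. For active $i$, orthogonality gives $|\rho_i|\le Cq$. For spare $i$ we have $|\rho_i|\le CG_{ii}$ and $G_{ii}\le q$. In both cases $|\rho_i|\le C\sqrt{qG_{ii}}$. The identity $E\|\delta'\|^2=E\|\delta\|^2$ yields
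$$2\lambda X\le E\,\delta^TG\delta=\rho^TE\delta+\tfrac\mu2E\|\hat z\|^2\hat e^2\le C\sqrt{qX}+C\mu(1+X).$$
Hence $X\le C(\mu+q)$, which proves (iii).

Next let $j$ be spare. We show that
$$c\mu^2S\le Ed_j^2\le C,\qquad|E\,d_j\delta_i|\le Cq\quad(i\le r).\tag{10}$$
The weight $d_j$ changes only if $\hat z_j=1$, and this event is independent of $d$. Therefore $Ed_j^2=E[(d_j')^2\mid\hat z_j=1]$. On this event,
$$d_j'=(1-\mu\xi_j)d_j+\mu e_j,\qquad e_j=y_k-\sum_{i\ne j}\xi_id_i\hat z_i .$$
Since $p_{ik}\le NG_{ii}$, we have $E[e_j^2\mid\hat z_j=1]\le C(1+X)\le C$. Also $E(1-\mu\xi_j)^2\le(1-\mu/2)^2$. Minkowski's inequality gives $Ed_j^2\le C$.

By (3) and $y_k\ne0$, each sample $k$ has an active node $i$ with $z^*_{ik}=1$. For this node $p_{ik}\ge1/2$, and $Ed_i^2\ge c$ by (iii). The variance contributed by $\xi_i$ then gives $Ed_j^2\ge c\mu^2S$.

Finally, let $\delta_A=(\delta_i)_{i\le r}$. In the expansion of $d_j'\delta_A'-d_j\delta_A$, the terms containing $\hat z_j$ have expectation $O(\mu q)$. The remaining term $\mu\hat e\,d_j\hat z_A$ has expectation $-\mu G^*E[d_j\delta_A]+O(\mu q)$. The total expectation is zero, which completes the proof of (10).

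For active $i$, (iii) and (10) give $|E_vg_{ik}-\kappa^*_{ik}|\le C(\sqrt{\mu+q}+S)$. This is at most $\theta$ for small $\mu_0,S_0$. For spare $j$, (3) gives
$$y_k-\sum_{i\ne j}p_{ik}d_i=-\sum_{i\le r}z^*_{ik}\delta_i+O(q\|d\|).$$
By (10),
$$E_vg_{jk}=\frac{1+S}2\,E_vd_j^2\,\Big(1+O\Big(\frac q{\mu^2S}\Big)\Big).$$
If $S_0\le\theta^2/8$, then (5) implies $q/(\mu^2S)\le S^{-1}e^{-\theta^2/(4S)}$. This is as small as we wish for small $S_0$, which proves (iv). Q.E.D.

### C. A Trapping Region

From now on $\mu$ and $S$ are fixed, and constants may depend on them unless we say otherwise.

The operator $P_v$ acts on the finite-dimensional space $\mathcal Q$ of polynomials in $d$ of degree at most two, and its matrix is smooth in $v$. By Lemma 2(ii), the eigenvalue one is simple and all other eigenvalues lie in the open unit disc. Hence the projection $E_v$ and the inverse $(I-P_v+E_v)^{-1}$ are smooth in $v$. For every smooth family $\chi(v,\cdot)\in\mathcal Q$, there is thus a smooth family $\psi(v,\cdot)\in\mathcal Q$ solving the Poisson equation
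$$\psi-P_v\psi=\chi-E_v\chi.\tag{11}$$

Define
$$\Gamma_i(v,d)=\frac\mu NF_i\big(v_i,g_i(v,d)\big),\qquad H(v)=E_v\Gamma(v,\cdot)-\frac v2,$$
and
$$\Omega=\{v\in\mathcal V:\ U_i(v_i)\le\Phi(-2\theta/\sigma),\ \ r_-\le\|v_i\|\le r_+\ \text{ for all }i\}.$$

**Lemma 3:** There are $0<r_-<r_+$ and $\eta\in(0,r_-/2)$ such that $\Omega$ is compact, its closed $\eta$-neighborhood $\Omega'$ lies in $\mathcal V$, and
$$v+hH(v+\zeta)\in\Omega\qquad\text{whenever }v\in\Omega,\ \|\zeta\|\le\eta,\ 0\le h\le\eta.\tag{12}$$
After its components are rescaled, $v^\circ$ is an interior point of $\Omega$.

**Proof:** Compactness and the last assertion follow from Lemma 1(iii).

The function $v_i^TE_v\Gamma_i$ depends only on the directions of $v_1,\dots,v_m$, and these range over a compact set. It is positive by Lemmas 1(i) and 2(iv). We can therefore choose $r_\pm$ so that $v_i^TH_i>0$ when $\|v_i\|=r_-$, and $v_i^TH_i<0$ when $\|v_i\|=r_+$.

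Since $U_i$ is homogeneous of degree zero, $\nabla U_i^Tv_i=0$. Lemmas 1(ii), 1(iii) and 2(iv) then give $\nabla U_i^TH_i<0$ when $U_i=\Phi(-2\theta/\sigma)$.

Thus $\Omega$ is defined in $\mathcal V$ by finitely many smooth inequalities $W\le0$, and $\nabla W^TH<0$ at the points of $\Omega$ where $W=0$. Suppose that (12) fails for arbitrarily small $\eta$. Compactness and the mean value theorem then give a point of $\Omega$ with $W=0$ and $\nabla W^TH\ge0$ for some $W$. This is a contradiction. Q.E.D.

## IV. DIVERGENCE OF THE PURE MWN ALGORITHM

We return to the algorithm (1). We first show that $a(t)/\sqrt t$ can stay near $\Omega$ forever. We then show that this regime can be reached from every state.

### A. Staying in the Trap

The algorithm is time-homogeneous, so we are free to call the initial time $t_0$. Put $v(t)=a(t)/\sqrt t$.

**Lemma 4:** For all sufficiently large $t_0$, if $v(t_0)\in\Omega$ and $\|d(t_0)\|^4\le t_0$, then
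$$P\big(v(t)\in\Omega'\text{ for all }t\ge t_0\big)\ge1-Ct_0^{-1/4}.$$

**Proof:** Let $\tau$ be the first time at which $v(t)\notin\Omega'$. Write $E_t$ for conditional expectation given the history up to time $t$.

*Step 1: One-step estimates.* Let $t<\tau$. By (2), given $k$, the variable $u_i$ has density $t^{-1/2}p(u/\sqrt t)$. Here $p$ is bounded and Lipschitz, uniformly on $\Omega'$, and
$$p(0)=\frac{\varphi(M_{ik}/\sigma)}{\sigma\nu_k(v_i)}.$$
Since $\int s'=1$ and $\int ss'=1/2$, we obtain, given $k$,
$$E_t|z_i-\hat z_i|\le \frac C{\sqrt t},\qquad E_ts'(u_i)=\frac{p(0)}{\sqrt t}+O(t^{-1}),\qquad E_tz_is'(u_i)=\frac{p(0)}{2\sqrt t}+O(t^{-1}).$$
By independence,
$$E_t[e\tilde d_is'(u_i)\mid k]=d_i\Big(y_k-\sum_{j\ne i}d_jE_t[z_j\mid k]\Big)E_t[s'(u_i)\mid k]-(1+S)d_i^2E_t[z_is'(u_i)\mid k].$$
Consequently,
$$E_t(a'-a)=\frac{\Gamma(v,d)}{\sqrt t}+O\Big(\frac{1+\|d\|^2}t\Big),\qquad E_t\|a'-a\|^2\le \frac{C(1+\|d\|^4)}{\sqrt t}.\tag{13}$$
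Coupling (1) and (9) through the same randomness also gives
$$|E_t\psi(d')-P_v\psi(d)|\le C(1+\|d\|^2)\,t^{-1/2}\tag{14}$$
for $\psi$ in any bounded subset of $\mathcal Q$.

*Step 2: Fourth moments of $d$.* On $\Omega'$ the diagonal of $G$ is bounded below, and $E_tzz^T=G+O(t^{-1/2})$. Put $Y=\|z\otimes d\|^2$. For large $t_0$, Lemma 2(i) gives
$$E_t(z^Td)^2\ge\lambda E_tY,\qquad E_tY\ge c\|d\|^2.$$
The increment $\Delta=\|d'\|^2-\|d\|^2=2\mu e\,z^Td+\mu^2e^2\|z\|^2$ satisfies
$$E_t\Delta\le-(\lambda\mu-C_1\mu^2)E_tY+C_1,\qquad E_t\Delta^2\le C_1\mu^2(1+\|d\|^2)(1+E_tY).$$
Here $C_1$ depends only on the data and $m$, so we may assume that $\mu_0\le\lambda/(3C_1)$. Since $\|d'\|^4=\|d\|^4+2\|d\|^2\Delta+\Delta^2$, we get $E_t\|d'\|^4\le(1-c)\|d\|^4+C$ for some $c\in(0,1)$. Hence
$$E\big[(1+\|d(t)\|^4)1_{\{\tau\ge t\}}\big]\le B_t:=C+t_0(1-c)^{t-t_0}.\tag{15}$$
We take $B_t\ge1$. For each fixed $\rho>0$ we have $\sum_{t\ge t_0}B_tt^{-1-\rho}\le Ct_0^{-\rho}$.

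*Step 3: Averaging.* By (13), for $t<\tau$,
$$v(t+1)-v(t)=\frac{H(v(t))}t+\frac{\Gamma-E_v\Gamma}t+\omega_t+O\Big(\frac{1+\|d\|^2}{t^{3/2}}\Big).\tag{16}$$
Here $\omega_t$ is a martingale difference with $E\|\omega_t\|^21_{\{t<\tau\}}\le CB_tt^{-3/2}$.

Solve (11) coordinatewise with $\chi=\Gamma$. Multiply the solution $\psi$ by a smooth cutoff in $v$ that equals one on $\Omega'$ and has compact support in $\mathcal V$. Put $\psi_t=\psi(v(t),d(t))$ and $\psi_t^+=\psi(v(t),d(t+1))$. Then
$$\Gamma-E_v\Gamma=(\psi_t-\psi_{t+1})+(\psi_{t+1}-\psi_t^+)+(\psi_t^+-E_t\psi_t^+)+(E_t\psi_t^+-P_v\psi).\tag{17}$$
Divide by $t$ and sum up to time $\tau$. The four terms are handled as follows.

- Summation by parts bounds the partial sums of the first term by $C\sup_{t\le\tau}\|\psi_t\|/t+C\sum_{t\le\tau}\|\psi_t\|/t^2$. By (15), $E\sum_{t\le\tau}\|\psi_t\|^2/t^2\le C/t_0$. So this bound has expectation $O(t_0^{-1/2})$.
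- The second term is at most $C\|v(t+1)-v(t)\|(1+\|d(t+1)\|^2)$ in norm. By Cauchy–Schwarz, its expectation on $\{t<\tau\}$ is at most $CB_tt^{-3/4}$. It contributes $O(t_0^{-3/4})$.
- The third term gives a martingale whose total variance is at most $C\sum B_t/t^2\le C/t_0$.
- By (14), the fourth term contributes $O(t_0^{-1/2})$.

For $t\le\tau$ define $\zeta(t)$ by
$$v(t)=v(t_0)+\sum_{l=t_0}^{t-1}\frac{H(v(l))}l+\zeta(t).$$
The estimates above and Doob's maximal inequality give $E\sup_{t\le\tau}\|\zeta(t)\|\le Ct_0^{-1/4}$.

*Step 4: Trapping.* Suppose that $t_0\ge1/\eta$ and $\sup_{t\le\tau}\|\zeta(t)\|\le\eta$. The sequence $\bar v=v-\zeta$ satisfies
$$\bar v(t+1)=\bar v(t)+t^{-1}H\big(\bar v(t)+\zeta(t)\big).$$
By (12), $\bar v(t)\in\Omega$ for all finite $t\le\tau$. Hence $v(t)\in\Omega'$ for these $t$, which forces $\tau=\infty$. Markov's inequality completes the proof. Q.E.D.

### B. Reaching the Trap

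**Lemma 5:** There are a constant $K$ and an integer $\Lambda$ with the following property. Let $R$ be a sufficiently large integer, let $\|w(0)\|\le R$, and put $t_0=\Lambda^2R^4$. With probability at least $R^{-K}$, the algorithm reaches within $K\log R$ steps a state with $a/\sqrt{t_0}\in\Omega$ and $\|d\|^4\le t_0$.

**Proof:** By (2) and (A1), for every state and every sample,
$$P(u_i\ge\|a_i\|)\ge c,\qquad P(0\le u_i\le1)\ge\frac c{1+\|a_i\|}.\tag{18}$$
We prescribe events in four stages. In all of them every $u_i\ge0$, so every $z_i\in[1/2,1]$.

*Stage 1: Leaving $d=0$.* Put $c_1=\mu\min_k|y_k|/(8m)$. If $\|d\|_\infty<c_1$, take one step with all $|\xi_i|\le2$. Then $|e|\ge\frac34\min_k|y_k|$, so $c_1\le\|d'\|_\infty\le C$. This event has probability at least $c$, and $a$ changes by at most $C$.

*Stage 2: Enlarging $d$.* Suppose that $D=\|d\|_\infty=|d_i|$ lies in $[c_1,R]$. Require $|\xi_j|\le2$ for $j\ne i$. Given these factors, $k$ and $z$, the error $e$ is Gaussian with mean $O(D)$ and standard deviation in $[\sigma D/2,\sigma D]$. So with probability at least $c$ we have $\mu e\in[6D,7D]$. Then every $d_j'$ lies in $[2D,8D]$. Moreover $\|\tilde d\|\le CD$, so $a$ changes by at most $CD^2$.

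Repeat this until $\|d\|_\infty>R$. It takes $O(\log R)$ steps. At the end, every $d_j$ lies in $[R/4,8R]$, and $\|a\|\le CR^2$.

*Stage 3: Enlarging $a$.* Take one step with $u_j\in[0,1]$ and $\tilde d_j\in[\Lambda_1R,2\Lambda_1R]$ for all $j$, where $\Lambda_1$ is a large constant. By (18), this has probability at least $cR^{-2m}$. Then $-e$ is of order $\Lambda_1R$, and each $|J_j|$ is of order $\Lambda_1^2R^2$. For large $\Lambda_1$ the new state satisfies
$$R\le|d_j|\le C_2R,\qquad2R^2\le\|a_j\|\le C_2R^2\qquad\text{for all }j,$$
with a constant $C_2$ that is now fixed.

*Stage 4: Steering $a$.* Write $v_i^\circ=\sum_{k\in I_i}\omega_{ik}x_k$, where the $x_k$ with $k\in I_i$ are linearly independent and all $\omega_{ik}\ne0$. Put $\varepsilon=1/(4mN)$. For each $i$ and each $k\in I_i$ in turn, take one step with sample $k$ in which
$$u_i\in[0,1],\quad u_j\ge\|a_j\|\ \ (j\ne i),\quad e\in[\varepsilon R,2\varepsilon R],\quad|J_i-\Lambda R^2\omega_{ik}|\le1,\quad\|\tilde d\|\le CR.\tag{19}$$
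In this stage $c$ and $C$ may depend on $\Lambda$.

There are at most $mN$ such steps, so every $|d_j|$ stays in $[R/2,(C_2+1)R]$. As long as $\|a_j\|\ge R^2$, a node $j\ne i$ has $|J_j|\le CR^2e^{-R^2}\le1$. All nonempty partial sums of $\sum_k\omega_{ik}x_k$ are nonzero. For large $\Lambda$, induction therefore shows that every $\|a_j\|$ stays in $[R^2,CR^2]$. At the end,
$$\|a_i-\Lambda R^2v_i^\circ\|\le(C_2+1)R^2 .$$
Since $v^\circ$ is interior to $\Omega$, the final state has both required properties if $\Lambda$ is large.

It remains to bound the probability of (19). The conditions on $k$ and $u$ have probability at least $cR^{-2}$ by (18). Since $m\ge2$, we can choose $j\ne i$. Require $|\xi_l|\le2$ for $l\ne i,j$, and condition on these factors and on $z$. The variables $\tilde d_i,\tilde d_j$ are independent Gaussians whose means and standard deviations are of order $R$. The affine map $(\tilde d_i,\tilde d_j)\mapsto(\tilde d_i,e)$ has determinant $-z_j$. Hence $(\tilde d_i,e)$ has density at least $cR^{-2}$ on $[-CR,CR]^2$. The conditions on $e$ and $J_i$ define a subset of this square with area at least $c$, and they imply $\|\tilde d\|\le CR$. So (19) has probability at least $cR^{-4}$.

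Multiplying the conditional probabilities of all steps proves the lemma. Q.E.D.

### C. Divergence of $w(t)$

**Theorem 1:** Let $m\ge2$, and let the data satisfy (A1) and (A2). There are $\mu_0,S_0>0$, depending only on the data and $m$, such that under (5), from every initial point,
$$\lim_{t\to\infty}\|w(t)\|=\infty\qquad\text{with probability one.}$$
In particular, the algorithm has no stationary distribution. More precisely, there is $K'$, depending on the data, $m$, $\mu$ and $S$ but not on $w(0)$, such that
$$E\,\#\{t:\|w(t)\|\le R\}\le R^{K'}\qquad\text{for all }R\ge2.\tag{20}$$

**Proof:** Let $R$ be a large integer, and start in the ball $\|w\|\le R$. By Lemmas 4 and 5 and the strong Markov property, with probability at least $R^{-K}/2$ the algorithm enters the trap within $K\log R$ steps and remains there. From then on $\|a_i\|\ge r_-\Lambda R^2/2>R$.

Put $n_R=\lceil K\log R\rceil+1$. Apply this observation at every $n_R$-th visit to the ball. From any initial point, the probability of more than $jn_R$ visits is at most $(1-R^{-K}/2)^j$. The expected number of visits is thus at most $2n_RR^K$. This gives (20) for a suitable $K'$. With probability one, every ball is therefore visited only finitely often. Q.E.D.

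## V. GROWTH RATE AND TRAINING ERROR

### A. Saturation at Rate $\sqrt t$

Let $L^*=\|y-y^*\|^2/N$ be the least training error of a threshold network of width $m$.

**Theorem 2:** Under the conditions of Theorem 1, from every initial point, the following hold together with positive probability.

(i) $c\sqrt t\le\|a_i(t)\|\le C\sqrt t$ for all $i$ and all large $t$.

(ii) $s(a_i(t)^Tx_k)\to z^*_{ik}$ for all $i$ and $k$.

(iii) Every limit point of $T^{-1}\sum_{t<T}L(w(t))$ lies in $[L^*,L^*+C_3(\mu+S)]$, and this sequence is bounded. The constant $C_3$ depends only on the data and $m$.

**Proof:** By Lemma 5, it suffices to work on the event $\{\tau=\infty\}$ of Lemma 4, since a finite shift of time does not affect the claims. The set $\Omega'$ is compact in $\mathcal V$. This gives (i), and also $|s(a_i(t)^Tx_k)-z^*_{ik}|\le e^{-c\sqrt t}$, which is (ii).

By (15) and the Borel–Cantelli lemma, $\|d(t)\|\le t$ eventually. Since $y-y^*$ is orthogonal to the active patterns,
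$$L(w(t))=L^*+\chi(d(t))+o(1),\qquad\chi(d)=\delta_A^TG^*\delta_A\ge0.$$
Apply the decomposition (17) to $\chi$. The estimates that follow it show that $\sum_tt^{-1}\big(\chi(d(t))-E_{v(t)}\chi\big)$ converges almost surely on $\{\tau=\infty\}$. By Kronecker's lemma, the time average of $\chi(d(t))-E_{v(t)}\chi$ tends to zero. Finally, Lemma 2(iii) and $q\le2S/\theta^2$ give $E_v\chi\le C_3(\mu+S)$. Q.E.D.

### B. Loss of a Perfect Fit

We next show that divergence can destroy an exact solution, however small the noise is.

We use two published results. First, the partial derivatives of $f(\cdot,w)$ with respect to the weights are linearly independent functions if all $d_i\ne0$, no hidden node is constant, and $a_i\ne\pm a_j$ for $i\ne j$ [15].

Second, the sets definable from polynomials and the exponential function form an o-minimal structure [16]. The following facts therefore hold [17, Chs. 3 and 4]. A nonempty definable set $Z$ satisfies $\dim(\bar Z\setminus Z)<\dim Z$. Definable maps do not increase dimension, and injective ones preserve it. A definable set of positive Lebesgue measure has an interior point.

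**Theorem 3:** Let $m\ge2$ and $N\ge m(n+1)$. For almost every choice of the inputs and of a weight vector $w^\circ$, the data $y_k=f(x_k,w^\circ)$ satisfy (A1) and (A2), and there is $L_0>0$ with the following property. For all $\mu,S$ satisfying (5) and every initial point, including $w(0)=w^\circ$,
$$\liminf_{t\to\infty}L(w(t))\ge L_0\qquad\text{with probability one.}$$
The number $L_0$ does not depend on $\mu$ or $S$.

**Proof:** The vector $y$ depends analytically on the inputs and $w^\circ$, and its range has an interior point. It therefore avoids any given finite union of quadrics and hyperplanes almost everywhere. This gives (A1) and (A2).

Put $n_w=m(n+1)$ and $\Psi(w)=(f(x_k,w))_{k\le N}$. By the linear independence above, some $n_w\times n_w$ minor of the Jacobian of $\Psi$ is a nonzero analytic function of the inputs and $w$. For almost all inputs, $\Psi$ is thus an immersion at almost every $w$. Fix such inputs.

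Let $A$ be the set of finite limits of $\Psi(w_l)$ along sequences with $\|w_l\|\to\infty$. The definable set
$$Z=\Big\{\Big(\frac w{1+\|w\|},\Psi(w)\Big):w\in\mathbb R^{n_w}\Big\}$$
has dimension $n_w$, and $A$ is a projection of $\bar Z\setminus Z$. Hence $\dim A<n_w$.

If $\Psi^{-1}(A)$ had positive measure, it would contain an open box on which $\Psi$ is injective. This would give $\dim A\ge n_w$. So $y=\Psi(w^\circ)\notin A$ for almost every $w^\circ$, which means that
$$L_0:=\liminf_{\|w\|\to\infty}L(w)>0.$$
Theorem 1 now applies. Q.E.D.

With $S=0$, the algorithm started at $w^\circ$ never moves, and its error is zero. The long-run training error is therefore discontinuous at zero noise.

## VI. STABILITY OF THE MWN-WD ALGORITHM

In a single step, the noise can increase $E\|d\|^2$ by more than a small decay removes. We therefore consider many steps at once. The idea is that very large output weights either stay unused or drive all hidden nodes into saturation. Once the nodes are saturated, the following lemma applies.

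**Lemma 6:** Let $\hat z(l)\in\{0,1\}^m$ be i.i.d. and independent of the noise matrices $\Xi(l)$. If $0<\bar\mu m(1+S)\le1/2$, then the product $Q_t$ of the matrices $I-\bar\mu\hat z(l)\hat z(l)^T\Xi(l)$, $l=t-1,\dots,0$, satisfies $E\|Q_t\|^2\le2m$ for all $t$.

**Proof:** Put $G=E\hat z\hat z^T$ and $\Sigma_t=EQ_tQ_t^T$. Then $\Sigma_0=I$ and
$$\Sigma_{t+1}\preceq(I-\bar\mu G)\Sigma_t(I-\bar\mu G)+\bar\mu^2m(1+S)\|\Sigma_t\|\,G.$$
Since $0\preceq\bar\mu G\preceq I$, we have $\sum_{l\ge0}\bar\mu G(I-\bar\mu G)^{2l}\preceq I$. Iteration gives $\|\Sigma_t\|\le1+\frac12\max_{l<t}\|\Sigma_l\|$. Hence $\|\Sigma_t\|\le2$, and $E\|Q_t\|^2\le\operatorname{Tr}\Sigma_t\le2m$. Q.E.D.

**Theorem 4:** Suppose that no input coordinate is zero. Let $\alpha,S,\mu>0$ satisfy $\mu\alpha\le1/2$ and $\mu m(1+S)\le1/4$. Then there is $C$ such that $\limsup_tE\|w(t)\|\le C$ from every initial point, and the algorithm has a stationary distribution.

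**Proof:** Put $\beta=1-\mu\alpha$ and fix an integer $T\geq 3$. Let $D=\|d(0)\|\to\infty$ and $\ell=\log D$. All asymptotic statements are for fixed $T$ and are uniform in $a(0)$ and in the direction of $d(0)$. By (1),
$$\|d'\|\le(1+\mu m\|\xi\|)\|d\|+C.\tag{21}$$
So $\|d(T)\|/D$ has a bounded fourth moment. Events of probability $o(1)$ therefore contribute $o(D^2)$ to $E\|d(T)\|^2$.

*Step 1: A typical event.* With probability $1-o(1)$, the following hold for all $i$ at each of the first $T$ steps.

(a) Every noise variable satisfies $|b|\le\log\ell$, and $|\xi_i|\ge1/\ell$.

(b) $|e|\ge z_i|d_i|/\ell$.

(c) If $\|a_i\|\ge\ell^{1/3}$, then $|u_i|\ge\ell^{-1/4}\|a_i\|$ and $|J_i|\notin[1,\ell^3]$.

Property (a) is clear. Property (b) holds because, given $k$ and $z$, the error is Gaussian with standard deviation at least $\sigma z_i|d_i|$. The first part of (c) follows from (2).

For the second part of (c), condition on $k$, $\xi$ and the $u_j$ with $j\ne i$. On each half-line of $u_i$, with $h=e^{-|u_i|}$, we have
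$$J_i=\frac{h(A+Bh)}{(1+h)^3}$$
for some constants $A,B$. Where $|B|h\le|A|/2$, the quantity $|J_i|$ is within constant factors of $|A|h$. Where $|B|h\ge2|A|$, it is within constant factors of $|B|h^2$. The remaining values of $u_i$ form an interval of length at most $\log4$. So the set of $u_i$ with $1\le|J_i|\le\ell^3$ has length $O(\log\ell)$, uniformly in $A,B$. The density of $u_i$ is $O(\ell^{-1/3})$, and (c) follows.

We work on this event. By (a) and (21), $\|d(t)\|\le D\ell$ for $t\le T$. Let $\tau_i$ and $\tau_i'$ be the first times at which $\|a_i\|$ is at least $\ell^{1/2}$ and at least $\ell^2$, respectively. Put $t_*=\min(T,\max_i\tau_i)$.

*Step 2: Before saturation.* Let $t+2<t_*$. Then some node $i$ has $\|a_i\|<\ell^{1/2}$ at times $t$, $t+1$ and $t+2$. At steps $t$ and $t+1$ we therefore have $|J_i|\le2\ell^{1/2}$ and $|u_i|=o(\ell)$. In particular, $z_i\ge s'(u_i)\ge D^{-o(1)}$.

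By (a) and (b), $|J_i|\ge D^{-o(1)}d_i^2$. Hence $|d_i(t)|$ and $|d_i(t+1)|$ are at most $D^{o(1)}$. The update of $d_i$ then shows that $|e(t)|\le D^{o(1)}$. Thus
$$\|d(t+1)\|\le\beta\|d(t)\|+D^{o(1)}\qquad(t+2<t_*).\tag{22}$$

*Step 3: After saturation.* We claim that $|J_i(t)|<1$ for $\tau_i\le t<T$, except possibly at $t=\tau_i'-1$. We use induction on $t$.

- If $\tau_i\le t<\tau_i'-1$, then $\|a_i(t)\|\ge\beta^T\ell^{1/2}-O(1)$ and $|J_i|\le2\ell^2$. So (c) gives $|J_i|<1$.
- If $t\ge\tau_i'$, then $\|a_i(t)\|\ge\beta^T\ell^2-O(1)$. So $|u_i|\ge c\ell^{7/4}$ by (c), and $|J_i|\le D^3e^{-|u_i|}<1$.

Cut $[t_*,T)$ at the times $\tau_i'$. This gives at most $m+1$ intervals. On each such interval $[t_1,t_2)$,
$$a(t)=\beta^{t-t_1}a(t_1)+O(1).$$
Let $\hat z(t)$ be the vector of threshold outputs computed from the frozen weights $a(t_1)$, with the sample and noise of step $t$. The $O(1)$ term changes $u_i$ by $O(\log\ell)$, whereas $|u_i|\ge c\ell^{1/4}$. Hence $\|z(t)-\hat z(t)\|\le Ce^{-c\ell^{1/4}}$, and
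$$d(t+1)=\beta\big(I-(\mu/\beta)\hat z\hat z^T\Xi\big)d(t)+O\big(1+D\ell^2e^{-c\ell^{1/4}}\big).\tag{23}$$

*Step 4: Contraction.* Use (21) for the at most two steps covered by neither (22) nor (23). Later steps amplify the remainders by at most $(C\log\ell)^T$, so the remainders stay $o(D)$. We obtain
$$\|d(T)\|\le\beta^{T-2}D\,Y+o(D).$$
Here $Y$ is a product of at most two factors $1+\mu m\|\xi\|$ and at most $m+1$ norms of matrix products of the kind in Lemma 6, with $\bar\mu=\mu/\beta\le2\mu$.

There are at most $(T+1)^{m+1}$ choices for $t_*$ and the cut points. For each deterministic choice, define $Y$ on the whole probability space. Given the history at the start of an interval, Lemma 6 applies to that interval. Successive conditioning then gives $EY^2\le C_4$, with $C_4$ independent of $T$. Summing over the choices,
$$E\|d(T)\|^2\le\big(2C_4(T+1)^{m+1}\beta^{2T-4}+o(1)\big)D^2.$$

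Choose $T$ so that the first term in the parentheses is less than $1/4$. For bounded $D$ use (21). Then, from every state,
$$E\|d(T)\|^2\le\tfrac12\|d(0)\|^2+C.$$
Together with (21), this gives $\limsup_tE\|d(t)\|^2\le C$. By (1),
$$E\|a_i(t+1)\|\le\beta E\|a_i(t)\|+C\big(1+E\|d(t)\|^2\big),$$
which proves the bound on $E\|w(t)\|$. The laws of $w(t)$ are thus tight, and the update is continuous in $w$. The Krylov–Bogoliubov theorem gives a stationary distribution. Q.E.D.

## VII. DISCUSSIONS

### A. On the Cause of the Growth

The radial part of the drift in Section III satisfies
$$v^TF(v,\kappa)=\sigma\frac{\partial}{\partial\sigma}\sum_k\kappa_k\Phi(-M_k/\sigma),$$
where $\kappa$ is held fixed. The right side measures how much the noise in this node increases the error. The update (1) treats the perturbation as if it did not depend on the weights, so it enlarges the weights in order to overcome the noise. The noise grows in the same proportion, and the incentive never weakens. In the trap, $\|a_i\|^2$ therefore grows linearly in time.

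### B. On the Meaning of Convergence with a Constant Step Size

Theorem 4 asserts stability and does not assert convergence to a point. Under (A1), with $S>0$ and a constant step size, no point is left fixed by almost every draw. If $d\neq0$, the error has a continuous distribution given $z$. If $d=0$, then $d'=\mu y_kz\ne0$. By continuity and the conditional Borel–Cantelli lemma, $w(t)$ almost surely has no finite limit. The constant-step case of [1, Theorem 1] therefore cannot hold as stated. Theorem 4 supplies a stability statement in its place. None of our proofs uses the convergence theorems of [1] or [5].

### C. On the Scope of the Results

Theorem 1 is asymptotic. The exponent $K'$ can be very large, and a run that starts near a good finite solution may remain there for a very long time. We have not evaluated $\mu_0$ and $S_0$, and we do not claim that the numerical settings of [1] satisfy the conditions of our theorems.

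Divergence is proved with probability one, but the rate $\sqrt t$ and the limiting patterns are proved only with positive probability. Other routes to infinity may exist. Decreasing step sizes, additive noise, data with zero entries, and deeper networks are not covered.

## VIII. CONCLUSION

We have studied on-line training with Gaussian multiplicative weight noise for logistic MLPs with one hidden layer of at least two nodes. For almost every data set, a small constant step size and a sufficiently small noise variance, the algorithm has a stationary distribution if and only if the decay constant is positive. Without decay, the weights diverge with probability one, even from a perfect fit. In this regime, this proves the divergence that Sum, Leung and Ho observed and shows that weight decay, however small, prevents it.
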